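# The cost of updating on arrival in asynchronous Lagrangian scenario decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** The asynchronous algorithm of Aravena and Papavasiliou minimizes a smoothed Lagrangian dual by updating a randomly sampled scenario with a stored, possibly outdated, subgradient. We ask whether the sampling can be dropped, so that each scenario is updated when its own subproblem returns and no information is outdated. We consider first-stage decisions and multipliers in Euclidean unit balls of unrestricted dimension, with one worker per scenario. Solve times are worst-case in $[1,1+\delta]$, $0\le\delta\le1$, and simultaneous results are processed in any order. Sampling reaches expected dual error $\varepsilon$ in time $O(\varepsilon^{-2})$. We prove that updating on arrival takes time $\Theta(\varepsilon^{-3}+\delta^2\varepsilon^{-4})$. The upper bound holds for any number of scenarios. The lower bound uses three scenarios. It holds for every fixed smoothing parameter, every predetermined nonincreasing sequence of stepsizes bounded by one, and every way of averaging the iterates. Thus any fixed variability of solve times doubles the exponent of $1/\varepsilon$ once sampling is removed.

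**Keywords** Asynchronous algorithm · Scenario decomposition · Subgradient method · Worst-case complexity

**Mathematics Subject Classification** 90C15 · 90C25 · 68W15 · 68Q25

## 1 Motivation

Scenario decomposition bounds the value of a two-stage stochastic mixed-integer program

$$\max_{u,v,w}\ \sum_{i=1}^N (c_i^Tv_i+d_i^Tw_i)\quad\text{s.t.}\quad u\in\mathcal U,\quad (v_i,w_i)\in\mathcal D_i,\quad v_i=u,\quad i=1,\dots,N, \tag{1}$$

by pricing the constraints $v_i=u$. Here $u$ is the first-stage decision, $v_i$ is its copy in scenario $i$, and $w_i$ is the recourse. Nearly all of the work goes into the scenario subproblems. In stochastic unit commitment, their solve times vary widely between scenarios and between iterates [1].

Aravena and Papavasiliou [1] handle this variability with an asynchronous block-coordinate subgradient method, for which they prove almost sure convergence. They smooth the term of the dual that couples the scenarios. When a worker returns a result, the master stores it, samples a scenario uniformly, and updates that scenario using its stored subgradient.

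There is a simpler design, in which the master updates the scenario whose result has just arrived. Each worker keeps its own scenario, no subgradients are stored, and all delays are zero. Since the error terms in [1] grow with the delays, this looks like an improvement. We determine its worst-case complexity and find that it is much slower.

### 1.1 Relevant literature

With independent sampling, block subgradient methods have the classical complexity $O(\varepsilon^{-2})$; see Dang and Lan [8] and Zhao et al. [19]. Nedić et al. [13] analyze delayed incremental subgradient methods, and [1] builds on their analysis and on Nesterov's smoothing [15].

Updating on arrival is an instance of the partially asynchronous model of Bertsekas and Tsitsiklis [5]. Borkar [6] shows that unequal update frequencies act as a time-varying diagonal scaling of the limiting dynamics. For smooth convex objectives, cyclic orders [3] and Markovian orders [17] retain the $O(1/\varepsilon)$ complexity of independent sampling. Sun and Ye [16] separate cyclic from randomized coordinate descent by a factor that depends on the number of blocks. The separation proved here is in the exponent of $1/\varepsilon$ and needs only three blocks.

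Work on asynchronous stochastic gradient methods treats arbitrary delays [11,12], data-dependent delays [7] and the comparison with synchronous methods [4]. In that setting all workers update the same variable. We know of no earlier matching bounds for block subgradient steps taken in arrival order.

Our upper bound uses the Moreau envelope as a potential, following Davis and Drusvyatskiy [9]. Our lower bound spends a new coordinate on each step, as in [10,14], and fits a convex function to a prescribed trajectory, as in performance estimation [18].

### 1.2 Contributions

Suppose that decisions and multipliers lie in unit balls and that solve times lie in $[1,1+\delta]$, with $\delta\le1$. We show that, with the best tuning, the worst-case error of updating on arrival after time $T$ has order

$$\varepsilon_T:=\max\{T^{-1/3},\ \delta^{1/2}T^{-1/4}\}.$$

The sampling method of [1] achieves $O(T^{-1/2})$ in the same model.

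Theorem 1 gives the upper bound, with a constant independent of $N$ and of the dimension. Theorem 2 gives the lower bound for every fixed smoothing parameter and all predetermined nonincreasing stepsizes bounded by one. Its instances have three scenarios and at most $T+1$ first-stage variables, and they satisfy the weak relatively complete recourse condition of [1]. Corollary 1 shows that, for constant stepsizes, each term of the upper bound is attained.

### 1.3 Notation and paper organization

Norms are Euclidean, $\mathcal P_S$ is the projection onto $S$, $e_n$ is a coordinate vector, and $t_+=\max\{t,0\}$. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

Section 2 defines the model. Section 3 gives the upper bounds and Sect. 4 the lower bounds. Section 5 concludes. All proofs are in Appendix A.

## 2 Scenario decomposition with variable solve times

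The Lagrangian dual function of (1) is $f(x)=f_0(x)+\sum_i f_i(x_i)$, where

$$f_0(x)=\max_{u\in\mathcal U}\Big(-\sum_i x_i\Big)^Tu,\qquad f_i(x_i)=\max_{(v,w)\in\mathcal D_i}(c_i+x_i)^Tv+d_i^Tw. \tag{2}$$

Solving subproblem $i$ returns a maximizer, whose first-stage part $v$ is a subgradient of $f_i$.

**Assumption 1** (*Scale*) The set $\mathcal U$ is closed and convex and contains $0$. The sets $\mathcal D_i$ are nonempty and compact. Both $\mathcal U$ and the first-stage projections of the $\mathcal D_i$ lie in the unit ball. The multipliers range over $X=X_1\times\dots\times X_N$, where each $X_i$ is the unit ball.

We write $f^*=\min_Xf$ and call $\operatorname{err}(x)=(f(x)-f^*)/N$ the error of $x$. It is at most $4$ on $X$.

As in [1,15], subtracting $\frac\mu2\|u\|^2$ inside the first maximum in (2) gives a smooth function $f_0^\mu$. Its gradient in every block is $-u(x)$, where

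$$u(x)=\mathcal P_{\mathcal U}\Big(-\frac1\mu\sum_ix_i\Big). \tag{3}$$

The function $f^\mu=f_0^\mu+\sum_if_i$ satisfies $f^\mu\le f\le f^\mu+\mu/2$. We fix a minimizer $x^*$ of $f^\mu$ on $X$.

Both methods below start from some $x^0\in X$. Iteration $k$ changes a single block $j=j(k)$, using a solution $v^k$ of subproblem $j$:

$$x_j^{k+1}=\mathcal P_{X_j}\big[x_j^k-\lambda_k\big(v^k-u(x^k)\big)\big]. \tag{4}$$

**Assumption 2** (*Solve times*) There are $N$ workers. Each solve takes a time in $[1,1+\delta]$, where $0\le\delta\le1$. The master evaluates (3) and (4) instantly. Simultaneous results may be processed in any order.

**Assumption 3** (*Tuning*) The parameters $\mu>0$ and $1\ge\lambda_0\ge\lambda_1\ge\dots>0$ are fixed in advance. They may depend on $N$, $\delta$ and the time limit $T$.

Assumption 3 covers constant stepsizes and the diminishing stepsizes $p_0/(1+rk)^q$ of [1] with $p_0\le1$. It does not cover their adaptive Polyak-type rule. For convenience, $T$ is a positive multiple of $4$. A *schedule* is a choice of solve times and processing orders allowed by Assumption 2.

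## 3 Convergence rates of two asynchronous methods

### 3.1 Sampling method

In our model the method of [1] runs as follows. Each scenario is first solved once at $x^0$. The master keeps, for each scenario, the result for the latest multiplier whose solve has finished. Whenever a worker is free, the master draws $j(k)$ uniformly and independently of the past, applies (4) with the stored result, and gives the worker scenario $j(k)$ at its new multiplier.

The following bound serves as our benchmark. It combines the argument of [1,8] with the observation of [11,12] that total staleness is controlled by the number of workers.

**Proposition 1** *Let Assumptions 1 and 2 hold, with $\lambda_k=\lambda$. The sampling method completes $K=NT/2$ iterations by time $T$, and the average $\bar x$ of $x^0,\dots,x^{K-1}$ satisfies*

$$\mathbb E\operatorname{err}(\bar x)\le\frac4{\lambda T}+6\lambda+\frac\mu{2N}.$$

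The choice $\lambda=\mu/N=T^{-1/2}$ gives error $O(T^{-1/2})$.

### 3.2 Arrival method

In the arrival method, worker $i$ always solves scenario $i$. When it finishes, the master applies (4) with $j(k)=i$ and the new result, and the worker starts again. Hence $v^k\in\partial f_{j(k)}(x^k_{j(k)})$ at every iteration.

The usual analysis bounds the sum of the block gaps

$$\psi_k=f_j(x_j^k)-f_j(x_j^*)-u(x^k)^T(x_j^k-x_j^*),\qquad j=j(k).$$

To bound the objective, each $\psi_k$ must instead be weighted by the duration of its solve. The gaps can have either sign, so changing their weights can destroy cancellations. The next lemma limits this loss.

**Lemma 1** *Let Assumptions 1 and 2 hold, with $\lambda_k=\lambda$, $N\lambda\le\mu\le N$ and $\lambda T\ge1$. Put $\rho=N\lambda/\mu$, and let $\mathcal K$ be the set of iterations that the arrival method performs during $(T/2,T]$. Then*

$$\frac1{NT}\sum_{k\in\mathcal K}(\psi_k)_+\le C\Big(\frac1{\lambda T}+\sqrt\rho\Big).$$

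Let $x(t)$ denote the multiplier vector at time $t$.

**Theorem 1** *Let Assumptions 1 and 2 hold, with $\lambda_k=\lambda$ and $N\lambda\le\mu\le N$. Put $\rho=N\lambda/\mu$. For every schedule, the arrival method satisfies*

$$\frac2T\int_{T/2}^T\operatorname{err}(x(t))\,dt\le C\Big(\frac1{\lambda T}+\frac\mu N+\rho+\delta\sqrt\rho\Big). \tag{5}$$

*With $\mu=N\varepsilon_T$ and $\lambda=1/(T\varepsilon_T)$, the right-hand side is at most $C\varepsilon_T$.*

The same bound holds for the best iterate and, by convexity, for the time average of $x(t)$ over $[T/2,T]$.

## 4 Lower bounds for the arrival method

Throughout this section $N=3$ and Assumption 3 holds. Let $\mathcal X_T$ be the product, over $i$, of the convex hulls of the values taken by $x_i$ up to time $T$. This set contains every iterate and every average of iterates. It also contains the vectors assembled from blocks of different ages at which [1, Eq. (13)] evaluates its bound.

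### 4.1 Realizing a prescribed run

We first design runs with one first-stage coordinate, whose multipliers we call $z_1,z_2,z_3$. Fix $\theta>0$. A *scalar run* consists of a schedule up to time $T$ and sequences satisfying

$$\nu_k=-\frac{z_1^k+z_2^k+z_3^k}\mu,\qquad z_{j(k)}^{k+1}=z_{j(k)}^k-\lambda_k(h_k-\nu_k), \tag{6}$$

with the other two multipliers unchanged. We require $h_k=\theta$ when $j(k)=1$ and $h_k=-\theta$ when $j(k)=2$. When $j(k)=3$, we are free to choose $h_k$. It follows that

$$\nu_{k+1}=\nu_k+\frac{\lambda_k}\mu(h_k-\nu_k). \tag{7}$$

Scenarios 1 and 2 contribute $\theta(z_1-z_2)$ to the objective, so the method ought to decrease $z_1-z_2$. Scenario 3 will prevent this by making $\nu_k$ oscillate. Its answers need not be monotone in $z_3$, so they need not come from a convex function of one variable. The next lemma shows that they do come from a convex function of more variables, provided that $z_3$ moves little.

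**Lemma 2** *Let $\theta\le H\le1/4$ and $\lambda_*>0$. Suppose that a scalar run satisfies the following conditions:*

*(i) $|h_k|\le H$, $|\nu_k|\le H$ and $|z_i^k|\le1/4$ for all $i$ and $k$;*

*(ii) $z_3$ does not move at iterations with $\lambda_k<\lambda_*$;*

*(iii) $z_3$ stays in an interval of length $\lambda_*/(300H)$.*

*Then there is an instance satisfying Assumption 1, and a starting point, such that the arrival method with the same schedule has $f(x)-f^*\ge\theta$ for all $x\in\mathcal X_T$.*

*The instance has at most $T+1$ first-stage variables. Its sets $\mathcal D_i$ are finite and have the same first-stage projection, and every result used is the unique solution of its subproblem. The set $\mathcal U$ is a diameter of the unit ball. If $\lambda_0\le\mu/4$ and $T\mu\lambda_*\le1$, it can be the whole unit ball.*

Once the stepsizes fall below $\lambda_*$, scenario 3 stops moving. We then rely on the remaining steps being too short, in the sense that

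$$\theta\sum_{k<3T:\ \lambda_k<\lambda_*}\lambda_k\le\frac1{16}. \tag{8}$$

### 4.2 Equal solve times

Suppose that results are processed in the order $1,3,2,2,3,1,\dots$ and that scenario 3 switches $\nu$ between $\theta$ and $-\theta$. Scenario 1 always meets $\nu=\theta$, and scenario 2 always meets $\nu=-\theta$. Each agrees with the master, so neither moves, although they disagree with each other.

**Proposition 2** *Let $\mu\le1$, $\theta\le1/150$ and $\lambda_*=150\mu\theta$, and suppose that (8) holds. Then some scalar run with all solve times equal to one satisfies (i)–(iii) with $H=1/4$.*

### 4.3 Variable solve times

With smaller stepsizes, scenario 3 cannot reverse $\nu$ in one step. It can still sustain a slow oscillation of amplitude $A$. During such an oscillation $z_3$ varies by about $\mu A$, so condition (iii) allows $A\approx\sqrt{\lambda/\mu}$.

Now let worker 1 be faster while $\nu>0$, and let worker 2 be faster while $\nu<0$. The averages of $\nu$ that they meet differ by about $\delta A$. This offsets a slope $\theta$ of the same order.

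**Proposition 3** *Let $\mu\le1$ and $\delta>0$, and put*

$$m=\lceil2/\delta\rceil,\qquad A=160m\theta,\qquad\lambda_*=6000\mu A^2,\qquad\lambda^\circ=\frac\mu{160m}.$$

*Suppose that $\lambda_*\le\lambda^\circ$ and that (8) holds. Then some scalar run with solve times in $\{1,1+1/m\}$ satisfies (i)–(iii) with $H=2A$.*

### 4.4 Worst-case complexity

These constructions explain the exponents. To reach error $\varepsilon$, the smoothing bias forces $\mu\lesssim\varepsilon$. The two oscillations then block progress until $\lambda_k\lesssim\min\{\varepsilon^2,\varepsilon^3/\delta^2\}$. With stepsize $\lambda$, moving a unit distance along a slope $\varepsilon$ takes time about $1/(\lambda\varepsilon)$.

**Theorem 2** *Fix $T$, $\delta\in[0,1]$ and any tuning satisfying Assumption 3. There are an instance with $N=3$, a starting point and a schedule, satisfying Assumptions 1 and 2, for which the arrival method has*

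$$\operatorname{err}(x)\ge c\,\varepsilon_T\qquad\text{for all }x\in\mathcal X_T.$$

*The instance has at most $T+1$ first-stage variables and finite sets $\mathcal D_i$ with a common first-stage projection. Every result used is the unique solution of its subproblem. If $\lambda_0\le\mu/4$, then $\mathcal U$ is the unit ball.*

Theorems 1 and 2 give the time complexity $\Theta(\varepsilon^{-3}+\delta^2\varepsilon^{-4})$ as $\varepsilon\to0$. For constant stepsizes we obtain a finer statement.

**Corollary 1** *Let $N=3$, $\lambda_k=\lambda$ and $3\lambda\le\mu\le1$. Under Assumptions 1 and 2, the worst-case value of $\min_{\mathcal X_T}\operatorname{err}$ for the arrival method is within absolute constant factors of*

$$\min\Big\{1,\ \frac1{\lambda T}+\mu+\frac\lambda\mu+\delta\sqrt{\frac\lambda\mu}\Big\}.$$

Three remarks concern the scope of these results.

- In the unit commitment model of [1], $\mathcal U$ contains every first-stage decision that is feasible for the scenarios. The instances of Theorem 2 have this property when $\lambda_0\le\mu/4$, a range that includes the optimal tuning of Theorem 1. For larger stepsizes our set $\mathcal U$ may impose further constraints.
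- When $\delta>0$, simultaneous results are not needed. Our solve times lie in $[1,1+\delta/2]$. Multiplying them by $1+\delta/4$ places them in the interior of $[1,1+\delta]$. A small perturbation of the finishing times then produces the required order without ties.
- Proposition 2 uses only solves of length one that start together. The bound $cT^{-1/3}$ therefore remains valid if each step is multiplied by its solve time. It also remains valid if workers wait for each other after every solve, while results are still processed on arrival.

## 5 Conclusions

Sampling can be removed from the algorithm of [1], and the smoothed method still reaches any accuracy when suitably tuned. Under Assumptions 1–3, however, its worst-case time rises from $O(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-3}+\delta^2\varepsilon^{-4})$. The loss comes from correlation between the timing of the updates and the value of the coupling gradient. Sampling removes this correlation, and the outdated subgradients that it introduces cost only a constant factor.

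Our lower bound uses worst-case solve times and a dimension that grows with $T$. We do not determine the complexity in fixed dimension, under independent random solve times, or with adaptive stepsizes.

## Appendix

## A Proofs

We repeatedly use that $\|v^k-u(x^k)\|\le2$. Since projections are nonexpansive, for $j=j(k)$ and any $y\in X_j$,

$$\|x_j^{k+1}-y\|^2\le\|x_j^k-y\|^2-2\lambda_k\big(v^k-u(x^k)\big)^T(x_j^k-y)+4\lambda_k^2. \tag{9}$$

Also, by (3), $\|u(x)-u(x')\|\le\sqrt N\|x-x'\|/\mu$.

**Proof of Proposition 1** The initial solves finish by time $2$, and every worker triggers an iteration then and at least once in every two further time units. This gives $NT/2$ iterations by time $T$.

Suppose that the stored result of scenario $i$ is $\ell_i$ updates of that scenario old. Each of those updates launched a solve that is still running, so $\sum_i\ell_i\le N$. The result was computed within distance $2\lambda\ell_i$ of $x_i^k$. As $f_i$ is 1-Lipschitz, it is a $4\lambda\ell_i$-subgradient at $x_i^k$. Averaging (9) over $j(k)$ gives

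$$\mathbb E\big[\|x^{k+1}-x^*\|^2\mid\text{past}\big]\le\|x^k-x^*\|^2-\frac{2\lambda}N\big(f^\mu(x^k)-f^\mu(x^*)\big)+12\lambda^2.$$

Sum over $k<K$, and use $\|x^0-x^*\|^2\le4N$, convexity, and $f^\mu\le f\le f^\mu+\mu/2$. □

**Proof of Lemma 1** Note that $\lambda\le\rho\le1$. Let $\eta=\mu/(16N)$, so that $\lambda/\eta=16\rho$, and define

$$\Phi(x)=\min_{y\in X}\Big\{f^\mu(y)+\frac{\|x-y\|^2}{2\eta}\Big\}.$$

Let $\hat x$ be the minimizer and put $p(x)=(x-\hat x)/\eta$. We use two standard facts [2, Ch. 12]. The envelope $\Phi$ is convex with gradient $p$. The proximal map of a proper closed convex function is nonexpansive, and so is the identity minus that map.

Because $f_0^\mu$ is differentiable, the optimality conditions for $\hat x$ separate by blocks. They say that $q_i=p_i(x)+u(\hat x)$ is a subgradient at $\hat x_i$ of $f_i$ restricted to $X_i$. For $x\in X$, put

$$B_i(x)=f_i(x_i)-f_i(\hat x_i)-q_i^T(x_i-\hat x_i)\ge0,\qquad r(x)=u(\hat x)-u(x).$$

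Then $\|r(x)\|\le\|p(x)\|/(16\sqrt N)$. Moreover, $\hat x_i$ is the image of $x_i+\eta u(\hat x)$ under the proximal map of $\eta f_i$ restricted to $X_i$. Therefore

$$\|p_i(x)-p_i(x')\|\le\frac{\|x_i-x_i'\|}\eta+\frac{\sqrt N\|x-x'\|}\mu. \tag{10}$$

Consider iteration $k$, write $j=j(k)$, and evaluate $p$, $q$, $r$ and $B$ at $x^k$. Convexity gives

$$(v^k)^Tp_j\ge\frac{f_j(x_j^k)-f_j(\hat x_j^k)}\eta=\frac{B_j}\eta+q_j^Tp_j.$$

Hence $(v^k-u(x^k))^Tp_j\ge B_j/\eta+\frac12\|p_j\|^2-\frac12\|r\|^2$. Use $\hat x^k$ as a candidate in the definition of $\Phi(x^{k+1})$ and apply (9). This yields

$$\Phi(x^{k+1})\le\Phi(x^k)-16\rho B_j-\frac\lambda2\|p_j\|^2+\frac\lambda2\|r\|^2+32\lambda\rho. \tag{11}$$

Let $W_n$ be the set of iterations during $(2n,2n+2]$. It contains one or two updates of each block. Put

$$P_n=\frac{\|p(x(2n))\|^2}N,\qquad\phi_n=\frac{\Phi(x(2n))-f^\mu(x^*)}N\ge0.$$

Each block moves by at most $4\lambda$ during $W_n$. By (10), each $p_i$ changes by at most $68\rho$. Thus, for $k\in W_n$,

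$$\big\|p_i(x^k)-p_i(x(2n))\big\|\le68\rho,\qquad\|r(x^k)\|\le\frac{\sqrt{P_n}+68\rho}{16}. \tag{12}$$

It follows that

$$\sum_{k\in W_n}\|p_{j(k)}(x^k)\|^2\ge\tfrac12NP_n-CN\rho^2,\qquad\sum_{k\in W_n}\|r(x^k)\|^2\le\tfrac1{64}NP_n+CN\rho^2.$$

Summing (11) over $W_n$, we obtain

$$\phi_{n+1}\le\phi_n-\frac\lambda5P_n-\frac{16\rho}N\sum_{k\in W_n}B_{j(k)}(x^k)+C_0\lambda\rho \tag{13}$$

for an absolute constant $C_0$.

Since $\Phi(x^*)=f^\mu(x^*)$ and $\|x-x^*\|\le2\sqrt N$ on $X$, convexity of $\Phi$ gives $\phi_n\le2\sqrt{P_n}$. So whenever $\phi_n\ge\sqrt{40C_0\rho}$, we have $\phi_{n+1}\le\phi_n-\lambda\phi_n^2/40$. Until $\phi_n$ first falls below this threshold, it is therefore at most $40/(\lambda n)$. Afterwards it never exceeds the threshold by more than $C_0\lambda\rho$. With $E=1/(\lambda T)+\sqrt\rho\le2$, we conclude that $\phi_{T/4}\le CE$.

Now sum (13) over $T/4\le n<T/2$. Since $E+T\lambda\rho\le2\lambda TE^2$, we get

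$$\frac1T\sum_nP_n\le CE^2,\qquad\frac1{NT}\sum_{k\in\mathcal K}B_{j(k)}(x^k)\le C\frac\lambda\rho E^2\le CE. \tag{14}$$

Finally, the subgradient inequality for $q_j$, applied at $x_j^*$, gives

$$\psi_k\le B_j+(p_j+r)^T(x_j^k-x_j^*)\le B_j+2\|p_j\|+2\|r\|.$$

By (12), the last two terms sum over $W_n$ to at most $CN(\sqrt{P_n}+\rho)$. The claim follows from (14) and the Cauchy–Schwarz inequality. □

**Proof of Theorem 1** If $\lambda T<1$, then (5) holds because the error is at most $4$. Assume that $\lambda T\ge1$.

By convexity and (9) with $y=x^*_{j(k)}$,

$$\sum_{k\in\mathcal K}\psi_k\le\frac{2N}\lambda+NT\lambda.$$

Let $\tau_k\in[1,1+\delta]$ be the duration of the solve used at iteration $k$. Then $\tau_k\psi_k\le\psi_k+\delta(\psi_k)_+$, so Lemma 1 gives

$$\frac1{NT}\sum_{k\in\mathcal K}\tau_k\psi_k\le C\Big(\frac1{\lambda T}+\lambda+\delta\sqrt\rho\Big). \tag{15}$$

By convexity of $f_0^\mu$,

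$$f^\mu(x(t))-f^\mu(x^*)\le\sum_i\Big[f_i(x_i(t))-f_i(x_i^*)-u(x(t))^T(x_i(t)-x_i^*)\Big].$$

During the solve used at iteration $k$, block $j(k)$ equals $x^k_{j(k)}$. At most $3N$ updates occur during that solve, so $\|u(x(t))-u(x^k)\|\le6\rho$. The bracket for $i=j(k)$ is then at most $\psi_k+12\rho$.

For each worker, the solves used in $\mathcal K$ cover an interval that differs from $[T/2,T]$ by a set of length at most $4$. Each bracket has absolute value at most $4$. Hence

$$\int_{T/2}^T\big(f^\mu(x(t))-f^\mu(x^*)\big)\,dt\le\sum_{k\in\mathcal K}\tau_k\psi_k+CNT\rho+CN.$$

Together with (15), $\lambda\le\rho\le1$ and $f^\mu\le f\le f^\mu+\mu/2$, this proves (5).

For the stated tuning, $\rho=1/(T\varepsilon_T^2)\le\varepsilon_T\le1$ and $\delta\sqrt\rho\le\varepsilon_T$. □

**Proof of Lemma 2** We prescribe the whole trajectory and then define an instance that produces it.

Let $k_1<\dots<k_M$ be the iterations of scenario 3, so that $M\le T$. Let $\bar z$ be the final value of $z_3$, and put

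$$\sigma_n=\frac{\min\{\lambda_{k_n},\lambda_*\}}{64},\qquad b_n=\sqrt{\sigma_n\lambda_{k_n}}.$$

The $b_n$ are nonincreasing and satisfy $b_n\le\lambda_{k_n}/8$. We read $b_{M+1}e_{M+1}$ as $0$.

If $\lambda_{k_n}<\lambda_*$, then $z_3^{k_n}=\bar z$, by (ii) and monotonicity of the stepsizes. Otherwise (iii) applies. In both cases,

$$H|z_3^{k_n}-\bar z|<\sigma_n/4. \tag{16}$$

*The trajectory.* Write $x_i=(z_i,y_i)\in\mathbb R\times\mathbb R^M$. The $z_i$ follow the scalar run. The vector $y_3$ starts at $b_1e_1$ and becomes $b_{n+1}e_{n+1}$ at iteration $k_n$. The vectors $y_1$ and $y_2$ start at $0$, and an iteration $k$ of scenario $i\in\{1,2\}$ adds $\lambda_k\omega_k$ to $y_i$. Here

$$\omega_k=\begin{cases}0&\text{if }\mathcal U=[-1,1]\times\{0\},\\-(y_1^k+y_2^k+y_3^k)/\mu&\text{if }\mathcal U\text{ is the unit ball.}\end{cases}$$

We claim that, for all $k$, $n$ and $i$,

$$b_n|e_n^T\omega_k|\le\sigma_n/4,\qquad\|\omega_k\|\le1/16,\qquad\|y_i^k\|\le1/8. \tag{17}$$

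In the first case this is immediate. In the second case, put $\tilde y=-(y_1+y_2)$, so that $\omega=(\tilde y-y_3)/\mu$. An iteration of scenario 1 or 2 replaces $\tilde y$ by $\tilde y+(\lambda_k/\mu)(y_3-\tilde y)$. Thus both $\tilde y$ and $y_3$ stay in the convex hull of $0,b_1e_1,\dots,b_Me_M$. This gives $|e_n^T\omega_k|\le b_n/\mu$ and $\|\omega_k\|\le2b_1/\mu$. The first two bounds in (17) follow from $\lambda_0\le\mu/4$.

Coordinate $n$ of $\tilde y$ rises while $y_3=b_ne_n$ and falls afterwards, so its total variation is at most $2b_n$. Every change of $y_1$ or $y_2$ is the negative of a change of $\tilde y$. For $i=1,2$, we therefore have

$$\|y_i^k\|^2\le4\sum_nb_n^2\le\frac{T\lambda_0\lambda_*}{16}\le\frac1{64}.$$

Also $\|y_3^k\|\le b_1\le1/8$. This proves (17). In particular, every $x_i^k$ lies in the interior of $X_i$, and $u(x^k)=(\nu_k,\omega_k)$.

*The instance.* Define

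$$g_n=\omega_{k_n}+\frac{b_ne_n-b_{n+1}e_{n+1}}{\lambda_{k_n}},\qquad L_n(z,y)=h_{k_n}(z-\bar z)+g_n^Ty,\qquad L_0=0.$$

Then $\|g_n\|\le1/16+\sqrt2/8<1/4$. At the point $x_3^{k_n}=(z_3^{k_n},b_ne_n)$, relations (16) and (17) give

$$L_n>\sigma_n/2>L_l\qquad\text{for every }l\ne n. \tag{18}$$

Let $\mathcal V$ consist of $0$, $(\theta,0)$, $(-\theta,0)$ and the points $(h_{k_n},g_n)$. These points are distinct, by (18) and because $e_n^Tg_n>0$. They have norm at most $1/2$. Every scenario chooses one point of $\mathcal V$ by means of binary recourse variables, with the following profits:

- scenario 1 earns $0$ at $(\theta,0)$;
- scenario 2 earns $0$ at $(-\theta,0)$;
- scenario 3 earns $0$ at $0$ and $-h_{k_n}\bar z$ at $(h_{k_n},g_n)$;
- every other choice earns $-2$.

A choice with profit $-2$ is never optimal for a multiplier in the unit ball. Hence, on $X$,

$$f_1=\theta z_1,\qquad f_2=-\theta z_2,\qquad f_3=\max_{0\le n\le M}L_n.$$

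By (18), the unique solution of subproblem 3 at $x_3^{k_n}$ is $(h_{k_n},g_n)$. Substituting the solutions into (4) shows, by induction on $k$, that the arrival method follows the prescribed trajectory.

*The error.* Since $f_0\ge0$ and $f_3\ge0$, condition (i) gives $f\ge\theta(z_1-z_2)\ge-\theta/2$ on $\mathcal X_T$. The point with all $y_i=0$ and

$$(z_1,z_2,z_3)=\Big(-\frac34-\frac{\bar z}2,\ \frac34-\frac{\bar z}2,\ \bar z\Big)$$

lies in $X$ and has value $-3\theta/2$. □

**Proof of Proposition 2** A *pass* consists of three solves of length one that start together. We may choose the order in which their results are processed.

Start with $z_1=z_2=0$ and $z_3=-\mu\theta$, so that $\nu=\theta$. A *reversing pass* uses the order $(1,3,2)$ if $\nu=\theta$ and the order $(2,3,1)$ if $\nu=-\theta$. In it, scenario 3 answers

$$h_k=\nu_k\Big(1-\frac{2\mu}{\lambda_k}\Big). \tag{19}$$

By (6) and (7), such a pass leaves $z_1$ and $z_2$ unchanged and reverses the signs of $\nu$ and $z_3$.

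Use reversing passes as long as the middle stepsize of the next pass is at least $\lambda_*$. During these passes, $|h_k|\le\max\{\theta,2\mu\theta/\lambda_*\}\le1/4$.

Afterwards, use passes in the order $(3,1,2)$, with $h_k=\nu_k$ for scenario 3. Then $z_3$ no longer moves. All remaining steps of scenarios 1 and 2 have $\lambda_k<\lambda_*\le\mu$, so (7) keeps $|\nu_k|\le\theta$. Each such step has length at most $2\theta\lambda_k$, and (8) gives $|z_1|,|z_2|\le1/8$.

Finally, $z_3$ stays in $[-\mu\theta,\mu\theta]$, whose length is $\lambda_*/(300H)$. □

**Proof of Proposition 3** The hypothesis $\lambda_*\le\lambda^\circ$ and $m\ge2$ imply $A<1/1000$. The run has three stages.

*Stage 1.* Start as in Proposition 2, and use reversing passes as long as the middle stepsize of the next pass is at least $\lambda^\circ$. By (19), $|h_k|\le\max\{\theta,2\mu\theta/\lambda^\circ\}=2A$. Then make one pass in the order $(3,1,2)$, with $h_k=\nu_k$ for scenario 3.

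At this point $|\nu|\le\theta$, $|z_3|=\mu\theta$ and $|z_1|,|z_2|\le2\theta\lambda^\circ$. All remaining stepsizes are below $\lambda^\circ$.

*Stage 2.* From now on the schedule consists of *rounds* of duration $m+1$. In each round, a favoured worker $i\in\{1,2\}$ makes $m+1$ solves of length $1$. The other worker $i'\in\{1,2\}$ and worker 3 each make $m$ solves of length $1+1/m$. With a suitable order for simultaneous results, the round consists of $m$ repetitions of $(i,i',3)$ followed by $i$. It has at most $4m$ iterations. We specify the favoured worker below.

Stage 2 lasts as long as $\lambda_k\ge\lambda_*$. During it, scenario 3 answers $h_k=\chi A$. The sign $\chi$ starts at $+1$ and is reversed after any step that leaves $\chi z_3\le-4\mu A$.

By (7), $|\nu_k|\le A$. A step of scenario 3 therefore decreases $\chi z_3$ by an amount between $0$ and $2A\lambda_k$. Consequently,

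$$|z_3|\le5\mu A. \tag{20}$$

We first show that $|\nu_k|$ is large on average. For an interval $I$ of iterations, let $\Lambda(I)$ be the sum of its stepsizes, and let $\Lambda_3(I)$ be the part of that sum due to scenario 3. If $\chi$ is constant on $I$, summing (7) gives

$$\sum_{k\in I}\lambda_k|\nu_k|\ge\chi\sum_{k\in I}\lambda_kh_k-2\mu A\ge A\Lambda_3(I)-\theta\Lambda(I)-2\mu A.$$

Between two consecutive reversals, $z_3$ travels at least $8\mu A$, so $\Lambda_3\ge4\mu$ there. Split an arbitrary interval $I$ of Stage 2 at the reversals. All but at most two of the parts run from one reversal to the next. Hence

$$\sum_{k\in I}\lambda_k|\nu_k|\ge\frac A2\Lambda_3(I)-\theta\Lambda(I)-4\mu A. \tag{21}$$

For a round $s$ completed within Stage 2, let $\beta_s$ and $\beta_s'$ be its first and last stepsizes, and let $\bar\nu_s$ be its initial value of $\nu$. The total variation of $\nu$ within a round is at most $4m\cdot2A\lambda^\circ/\mu=A/20$. By monotonicity of the stepsizes, $\sum_s(\beta_s-\beta_s')\le\lambda^\circ$.

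Let $I$ consist of consecutive complete rounds, and put $S=\sum_s\beta_s$ over these rounds. Then $\Lambda(I)\le4mS$ and $\Lambda_3(I)\ge mS-\mu/160$. The left-hand side of (21) is at most $4m\sum_s\beta_s(|\bar\nu_s|+A/20)$. Dividing by $4m$ and using $\theta\le A/160$, we find

$$\sum_s\beta_s|\bar\nu_s|\ge\Big(\frac18-\frac1{160}-\frac1{20}\Big)AS-\mu A=\frac{11}{160}AS-\mu A. \tag{22}$$

Next consider $D=z_1-z_2$. A step of scenario 1 changes $D$ by $\lambda_k(\nu_k-\theta)$, and a step of scenario 2 changes it by $-\lambda_k(\nu_k+\theta)$. Within a round, pair each step of $i'$ with the next step of $i$. Only the first step of $i$ is left unpaired. The paired terms $\pm\lambda_k\nu_k$ contribute at most the total variation of $\lambda_k\nu_k$ in the round.

The round therefore changes $D$ by $\pm\beta_s\bar\nu_s+\xi_s$, with the plus sign when $i=1$, where

$$|\xi_s|\le\frac{A\beta_s}{20}+A(\beta_s-\beta_s')+(2m+1)\theta\beta_s\le\frac{11}{160}A\beta_s+A(\beta_s-\beta_s').$$

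Together with (22), this gives, for any consecutive complete rounds,

$$\sum_s\big(\beta_s|\bar\nu_s|-|\xi_s|\big)\ge-2\mu A. \tag{23}$$

We now choose the favoured worker. Make the main term equal to $+\beta_s|\bar\nu_s|$ if $D<0$ at the start of the round, and equal to $-\beta_s|\bar\nu_s|$ otherwise.

Within one round, $D$ moves by at most $(2m+1)\cdot2A\lambda^\circ\le\mu A$. Consider a maximal sequence of consecutive rounds that all start with $D<0$, or all start with $D\ge0$. It begins with $|D|\le\mu A$. By (23), its complete rounds move $D$ away from zero by at most $2\mu A$ in total, however many of them have been played. Thus $|D|\le4\mu A$ throughout Stage 2, including a final incomplete round.

By (20), $|z_1+z_2|\le\mu|\nu|+|z_3|\le6\mu A$. Hence $|z_1|,|z_2|\le5\mu A$ in Stage 2.

*Stage 3.* Once $\lambda_k<\lambda_*$, scenario 3 answers $h_k=\nu_k$ and so changes nothing. The rounds continue with any favoured worker. By (7), each step of scenario 1 or 2 multiplies $(|\nu|-\theta)_+$ by at most $1-\lambda_k/\mu$. Summing over these steps gives $\sum\lambda_k(|\nu_k|-\theta)_+\le\mu A$. Each such step has length at most $\lambda_k\big(2\theta+(|\nu_k|-\theta)_+\big)$. By (8),

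$$|z_1|,|z_2|\le5\mu A+\tfrac18+\mu A\le\tfrac14.$$

This proves (i), and (ii) holds by construction. By (20), $z_3$ stays in an interval of length $10\mu A=\lambda_*/(300H)$, which is (iii). □

**Proof of Theorem 2** We first bound the effect of smoothing. Take one first-stage variable and $\mathcal U=[-1,1]$. Put $a=\min\{\mu,1\}/2$. Give every scenario the single feasible decision $a/\mu\le1/2$, with zero profit. The point $x^0=(0,0,-a)$ has $u(x^0)=a/\mu$, so the method never moves. Since $f^*=0$,

$$f(x^0)-f^*=a\Big(1-\frac a\mu\Big)\ge\frac{\min\{\mu,1\}}4. \tag{24}$$

Let $\theta=c_0\varepsilon_T$, where $c_0\le1/150$ is a sufficiently small absolute constant. If $\mu\ge4\theta$, then (24) proves the theorem. Assume that $\mu<4\theta$.

Suppose that $\delta\le T^{-1/6}$, so that $\varepsilon_T=T^{-1/3}$. The parameters of Proposition 2 satisfy

$$T\theta\lambda_*\le600T\theta^3=600c_0^3.$$

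Suppose instead that $\delta>T^{-1/6}$, so that $\varepsilon_T=\delta^{1/2}T^{-1/4}\le\delta^2$. Since $m\le3/\delta$, the parameters of Proposition 3 satisfy

$$T\theta\lambda_*\le\frac{CT\theta^4}{\delta^2}=Cc_0^4,\qquad\frac{\lambda_*}{\lambda^\circ}\le\frac{C\theta^2}{\delta^3}\le Cc_0^2.$$

Choose $c_0$ so that $T\theta\lambda_*\le1/48$ in both cases and $\lambda_*\le\lambda^\circ$ in the second. Then (8) holds, and $T\mu\lambda_*\le4T\theta\lambda_*\le1$. The relevant proposition and Lemma 2 give an instance with the stated properties and error at least $\theta/3$ on $\mathcal X_T$. □

**Proof of Corollary 1** The upper bound follows from Theorem 1 and $\operatorname{err}\le4$. For the lower bound it suffices to attain each term separately. The term $\mu$ is given by (24). For the others we apply Lemma 2 to the following runs.

For $\min\{1,1/(\lambda T)\}$, use Proposition 2 with $\theta=\min\{1/150,1/(48\lambda T)\}$. Condition (8) holds because its sum is at most $3T\lambda$.

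For $\lambda/\mu$, use Proposition 2 with $\theta=\lambda/(150\mu)$. Then $\lambda_*=\lambda$, and the sum in (8) is empty.

For the last term, let $\delta>0$. If $\lambda>\lambda^\circ$, then $\lambda/\mu\ge\delta/480\ge\delta\sqrt{\lambda/\mu}/480$, and the preceding case suffices. Otherwise use Proposition 3 with

$$\theta=\frac1{160m}\sqrt{\frac\lambda{6000\mu}}\ge c\,\delta\sqrt{\frac\lambda\mu}.$$

Again $\lambda_*=\lambda$, and the sum in (8) is empty. □
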